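# Sampling the adaptive posterior of Hawkes processes with smooth links at nearly the cost of a variational update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear Hawkes models, the posterior distribution on the connectivity graph and the interaction functions is usually replaced by a variational approximation, because it is thought too expensive to sample. We show that, asymptotically, the posterior itself can be sampled at nearly the same cost. We consider a hierarchical prior on graphs of bounded in-degree, on the number of histogram bins, and on bounded histogram heights. The link is smooth and increasing, for instance sigmoid or softplus, and the true interaction functions have any positive Hölder smoothness. With probability tending to one over data observed up to time $T$, our algorithm samples this posterior with a total variation error smaller than any negative power of $T$. For resolutions up to $J\le T^{1-\tau}$, with $\tau>0$ fixed, it uses $JT+J^3$ operations per candidate parent set, up to logarithmic factors. This is the cost of one mean-field update with exact integrals and direct matrix inversion. The number of components may grow polynomially in $T$ if the link is bounded. Otherwise it is fixed and a stability condition is assumed. We also characterise the links whose likelihood is conditionally Gaussian after data augmentation.

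## 1 Introduction

Multivariate Hawkes processes describe events, such as neuronal spikes, that excite or inhibit one another. A process $N=(N^1,\dots,N^K)$ of this type has conditional intensities
$$
\lambda^k_t=\phi\Big(\nu_k+\sum_{l=1}^K\int_{[t-1,t)}h_{lk}(t-u)\,dN^l_u\Big),\qquad k\in[K]. \tag{1}
$$
Here $\phi$ is a known link, and the memory length is the unit of time. The unknowns are the background rates $\nu_k$ and the interaction functions $h_{lk}$. The nodes $l$ with $h_{lk}\ne0$ are the *parents* of $k$ in the connectivity graph.

Much is known about posterior distributions in this model. Concentration rates are due to Donnet et al. (2020) in the linear case, Sulem et al. (2024) in the nonlinear case, and Rousseau et al. (2025) for high-dimensional linear processes. Duverger and Rousseau (2026) prove a Bernstein–von Mises theorem. These results do not say how to compute the posterior.

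Sulem, Rivoirard and Rousseau (2022), hereafter SRR, address computation by approximation. In each model, that is, for each graph and resolution, they fit a mean-field distribution, and they combine the models through evidence lower bounds. Their algorithm uses a data augmentation for the sigmoid link (Adams et al., 2009; Polson et al., 2013; Donner and Opper, 2018; Zhou et al., 2022). They report that the resulting credible sets are too narrow, and they consider it unlikely that other links admit similar conjugate forms. This leaves a basic question: is the approximation needed?

Existing computational guarantees do not answer it. Nickl and Wang (2024) and Altmeyer (2022) sample non-log-concave posteriors in polynomial time by passing to a log-concave surrogate. They treat independent observations, a single model, and sufficiently smooth parameters. Guarantees for posteriors over many models are available in linear regression (Yang et al., 2016; Kumar et al., 2026), where Gaussian marginal likelihoods are explicit. Mixing times of data augmentation are known for several log-concave regression models (Lee and Zhang, 2024; Ascolani and Zanella, 2025). In our problem the observations are dependent, the log-likelihood need not be concave, and the marginal likelihoods are intractable. Moreover, smoothness below $1/2$ calls for more than $\sqrt T$ parameters, which is beyond the general range of the Laplace approximation (Katsevich, 2023).

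Our contributions are as follows.

- We sample the hierarchical posterior to high accuracy, at the cost of polylogarithmically many variational updates per model (Theorem 3). The result requires a smooth increasing link, bounded in-degree, a prior with bounded heights, and, for unbounded links, a fixed stable process. It needs no warm start and no lower bound on the strength of the edges. To our knowledge, it is the first polynomial-time guarantee for a nonparametric posterior in nonlinear Hawkes processes.
- We prove that a link is conjugate after augmentation if and only if it is continuous and satisfies $ce^{-Cx^2}\le\phi(x)\le C(1+x^2)$ (Theorem 1). An explicit augmentation of this kind drives our sampler (Proposition 2).

**Outline.** Section 2 defines the posterior, Section 3 gives the algorithms, and Section 4 states the main result. All proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive constants, and $\Lambda$ denotes a factor of the form $C(\log T)^C$. All three may change between lines. We write $a\lesssim b$ for $a\le\Lambda b$. A quantity is *negligible* if it is $O(T^{-q})$ for every $q>0$, uniformly over nodes and models. We write $|g|_A^2=g^\top Ag$, and $\preceq$ is the order on symmetric matrices. The Gaussian density with mean $x$ and variance $v$ is $\mathcal N(\cdot;x,v)$, and $P_vg(x)=\int g(z)\mathcal N(z;x,v)\,dz$.

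## 2 Bayesian inference for nonlinear Hawkes processes

### 2.1 Histogram models and likelihood

We observe a stationary process (1) on $[-1,T]$ and use its likelihood on $[0,T]$. This likelihood factorises over nodes, so we fix a node $k$ and often omit it from the notation.

A *model* is a pair $m=(S,J)$, where $S\subset[K]$ is a set of candidate parents. For $l\in S$, the function $h_{lk}$ is constant on each of $J$ equal bins of $(0,1]$. For $l\notin S$, it is zero. The parameter $f\in\mathbb R^d$, with $d=1+|S|J$, collects the background rate and the heights. Define
$$
H_0(t)=1,\qquad H_{(l,j)}(t)=N^l\Big[t-\frac jJ,\;t-\frac{j-1}J\Big),\qquad x_t(f)=H(t)^\top f .
$$
The log-likelihood is
$$
L(f)=\int_0^T\log\phi(x_t(f))\,dN^k_t-\int_0^T\phi(x_t(f))\,dt=\sum_{u\in U}\rho_u\,\ell_u(a_u^\top f). \tag{2}
$$
In the last expression, $u$ is either an event of $N^k$ or a maximal interval on which $H$ is constant, and $a_u$ is the value of $H$ there. For an event, $\rho_u=1$ and $\ell_u=\log\phi$. For an interval, $\rho_u$ is its length and $\ell_u=-\phi$. We set
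$$
G=\sum_u\rho_ua_ua_u^\top,\qquad |\rho|=\sum_u\rho_u=T+N^k[0,T].
$$

### 2.2 Hierarchical prior and posterior

Fix an integer $s$ and numbers $B>1$, $\sigma_0>0$ and $\tau\in(0,1/2)$. Let $J_T$ be a power of two with $T^\tau\le J_T\le T^{1-\tau}$. The prior is independent across nodes and has two levels.

1. The model satisfies $|S|\le s$ and $J\in\{1,2,4,\dots,J_T\}$. Its probability satisfies $p(m)\ge e^{-J_T\log^2T}$.
2. Given $m$, the coordinates of $f$ are independent centred Gaussians with a common variance at least $\sigma_0^2$, truncated to $[-B,B]$.

This is the spike-and-slab Gaussian histogram prior of SRR, with bounds on the in-degree and on the heights. When $K$ is fixed, the choice $s=K$ allows every graph.

Write $\Theta_m=[-B,B]^d$, and let $Z_m=\int e^{L(f)}\,d\Pi(f\mid m)$. Under the posterior $\Pi(\cdot\mid N)$, the model has probability proportional to $p(m)Z_m$. Given $m$, the parameter has law $\pi_m=Z_m^{-1}e^{L}\,\Pi(\cdot\mid m)$.

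## 3 Conjugate algorithms beyond the sigmoid model

### 3.1 Links with a conjugate augmentation

Call a link *conjugate* if, for every $T>0$, every finite configuration of events and every model,
$$
e^{L(f)}=\int\exp\big(b^\top f-\tfrac12f^\top\Gamma f\big)\,\mathbb M(db,d\Gamma),\qquad f\in\mathbb R^d,
$$
for some positive measure $\mathbb M$ on pairs with $\Gamma\succeq0$. This says that a Gaussian prior gives a Gaussian posterior, conditionally on a latent variable.

**Theorem 1.** *A link $\phi:\mathbb R\to[0,\infty)$ that is not identically zero is conjugate if and only if it is continuous and, for some $c,C>0$,*
$$
ce^{-Cx^2}\le\phi(x)\le C(1+x^2),\qquad x\in\mathbb R .
$$

Thus the softplus, the clipped exponential and the ReLU with a positive floor are conjugate. The plain ReLU and the exponential are not. Earlier general constructions mix over the scale of a Gaussian (Polson and Scott, 2013; Galy-Fajou et al., 2020). We mix freely over both location and scale. Theorem 1 is an existence statement, and we now give the explicit version that our algorithm uses.

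### 3.2 A Gibbs sampler with Poisson pseudo-observations

Consider a distribution
$$
\mu\propto e^{Q+\mathcal R},\qquad \mathcal R(f)=\sum_u\rho_uR_u(a_u^\top f).
$$
Here $Q$ is quadratic with Hessian $-A\prec0$, and each $R_u$ is $C^2$ with $|R_u|\le\delta$ and $|R_u''|\le\delta$. No concavity is required of $R_u$.

Fix $\eta\in(0,1)$. Let $\varsigma$ be Lebesgue measure on $(\eta,1)$ plus a unit atom at $1$. Define weights in $[0,2\delta]$ by
$$
\omega_u(z,1)=\delta+R_u(z),\qquad \omega_u(z,v)=\tfrac12\big(\delta-R_u''(z)\big)\quad(v<1).
$$

**Algorithm 1: one sweep from $f$.**

1. Draw a Poisson process of points $(u_j,z_j,v_j)$ with intensity $\rho_u\,\omega_u(z,v)\,\mathcal N(z;a_u^\top f,v)\,dz\,\varsigma(dv)$. This is done by thinning the process in which $\omega_u$ is replaced by $2\delta$.
2. Draw the new parameter from the Gaussian density proportional to $e^{Q(f)}\prod_j\mathcal N(z_j;a_{u_j}^\top f,v_j)$.

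**Proposition 2.** *Let $\mu^\eta$ be defined as $\mu$, with $P_\eta R_u$ in place of $R_u$. Then $|\log(d\mu^\eta/d\mu)|\le\eta\delta|\rho|$, and the kernel $\mathsf P$ of Algorithm 1 leaves $\mu^\eta$ invariant. If*
$$
\delta\,\big(3+\log(1/\eta)\big)\,G\preceq\kappa A\qquad\text{with }\kappa\le1/4, \tag{3}
$$
*then $KL(\mu'\mathsf P\,\|\,\mu^\eta)\le2\kappa\,KL(\mu'\,\|\,\mu^\eta)$ for every distribution $\mu'$.*

The proof combines a quadratic bound on the latent conditional law with a transport inequality. Caprio et al. (2026) use a related combination for coordinate ascent.

### 3.3 Surrogate distributions in a fixed model

Following the idea of Nickl and Wang (2024), we change the likelihood away from a small region. Take a centre $\bar f$ and a radius $r$. Put $r'=r\max_u|a_u|_1$ and $y_u=a_u^\top\bar f$.

Let $q_u$ be the second-order Taylor polynomial of $\ell_u$ at $y_u$. Let $\chi$ be a fixed $C^2$ spline that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
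$$
R_u(x)=\chi\Big(\frac{x-y_u}{r'}\Big)\big(\ell_u(x)-q_u(x)\big),\qquad Q(f)=\sum_u\rho_uq_u(a_u^\top f)+q_0(f),
$$
where $q_0$ is the quadratic that equals the log prior density on $\Theta_m$. If the $\ell_u'''$ are bounded and $r'\le1$, Taylor's formula gives $|R_u|,|R_u''|\le\delta:=C_\phi r'$.

The *surrogate family* built on $(\bar f,r)$ is
$$
\mu_t(df)=e^{Q(f)+t\mathcal R(f)-\psi(t)}\,df .
$$
The law $\mu_0$ is Gaussian, so $\psi(0)$ is explicit. For $f\in\Theta_m$ with $\|f-\bar f\|_\infty\le r$, the function $e^{Q+\mathcal R}$ equals the likelihood times the prior density.

By a *draw from $\mu_t$*, for $t\in[0,1]$, we mean $\lceil\log T\rceil$ sweeps of Algorithm 1 started from $\mu_0$, with the functions $tR_u$ and $\eta=e^{-\log^2T}$. We estimate $e^{\psi(1)}$ by
$$
W=\exp\Big(\psi(0)+\frac1n\sum_{j=0}^{n-1}\mathcal R(f^{(j)})\Big),\qquad f^{(j)}\text{ independent draws from }\mu_{j/n}. \tag{4}
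$$
This is the telescoping estimator used in annealed importance sampling (Neal, 2001).

### 3.4 The adaptive algorithm

We initialise with the matching loss of Auer et al. (1996), which gives the concave contrast
$$
F(f)=\int_0^Tx_t(f)\,dN_t^k-\int_0^T\int_0^{x_t(f)}\phi(y)\,dy\,dt .
$$
Let $\beta\in(0,1]$ be a lower bound on the smoothness of the interaction functions. It may be arbitrarily small. With $C_0$ a large constant, set
$$
\gamma=\frac{\tau\beta^2}7,\qquad r_1=T^{-\gamma/2},\qquad r_2=\sqrt{\frac JT}\,\log T,\qquad n=\Big\lceil\Big(1+\frac{J^2}T\Big)(\log T)^{C_0}\Big\rceil .
$$

**Algorithm 2: node $k$, with a list $\mathcal S_k$ of candidate parent sets.**

1. For each model with $S\in\mathcal S_k$, find the maximiser $\hat f_m$ of $F$ on $\Theta_m$ by projected gradient ascent.
2. Keep the models with $F(\hat f_m)\ge\max_{m'}F(\hat f_{m'})-T^{1-\tau\beta/2}$.
3. For each kept model, draw $\bar f_m$ from the law $\mu_1$ built on $(\hat f_m,r_1)$. From now on, use the family built on $(\bar f_m,r_2)$.
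4. For each kept model, compute one copy $\hat Z_m$ of (4).
5. Propose $m$ with probability proportional to $p(m)\hat Z_m$. Compute a fresh copy $W$ of (4) for this model, and accept with probability $\min\{1,W/(4\hat Z_m)\}$. Repeat until acceptance, at most $\lceil\log^2T\rceil$ times.
6. Return the accepted model and a draw from its law $\mu_1$.

Step 5 is a Bernoulli race (Dughmi et al., 2017). It turns estimates that are accurate within a factor of two into a very accurate draw of the model.

The Gaussian updates use a Cholesky factorisation in Steps 3 and 6. In Steps 4 and 5 they use the iterative solver of Appendix A.4. The algorithm stops with an arbitrary output if $r'>1$, if $A$ is not positive definite, if (3) fails for $\kappa=1/4$, or if no model is accepted.

## 4 Theoretical properties of the adaptive algorithm

**Assumption 1.** The link is $C^3$, with $\phi>0$ and $\phi'>0$. The derivatives of orders one to three of $\phi$ and of $\log\phi$ are bounded.

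The sigmoid and softplus links satisfy this assumption.

**Assumption 2.** Under the true parameter, each node has at most $s$ parents. Moreover, $0<\nu^0_k\le B-1$, $\|h^0_{lk}\|_\infty\le B-1$, and $|h^0_{lk}(x)-h^0_{lk}(y)|\le L_0|x-y|^\beta$ on $(0,1]$. One of the following holds.

- **(C1)** The dimension $K$ and the true parameter are fixed, and the matrix with entries $\|\phi'\|_\infty\|(h^0_{lk})^+\|_1$ has spectral norm below one.
- **(C2)** The link is bounded, and $K\le T^a$ for a fixed $a$.

Constants may depend on the fixed quantities in the prior and in these assumptions. We count real arithmetic operations, standard random variates, and evaluations of elementary functions, of the prior, and of $\phi$, its derivatives and its primitive.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with the prior of Section 2.2. There are events $\Omega_T$ with $\mathbb P_0(\Omega_T)\to1$ and a constant $C$ such that, for every $q>0$ and all large $T$, the following holds on $\Omega_T$.*

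*Let $\mathcal S_1,\dots,\mathcal S_K$ be lists of sets of size at most $s$, possibly chosen from the data. Suppose that each $\mathcal S_k$ contains a superset of the true parents of $k$. Run Algorithm 2 independently at each node, and let $\hat\Pi$ be the law of the joint output given the data. Then*
$$
\big\|\hat\Pi-\Pi(\,\cdot\mid N,\ S_k\in\mathcal S_k\text{ for all }k)\big\|_{TV}\le T^{-q},
$$
*and the expected number of operations is at most*
$$
(\log T)^C\,(J_TT+J_T^3)\sum_{k=1}^K|\mathcal S_k| .
$$

If the lists contain all sets of size at most $s$, the target is the full posterior $\Pi(\cdot\mid N)$, and $\sum_k|\mathcal S_k|\le K(K+1)^s$. This corresponds to the fully adaptive method of SRR. Lists with one element correspond to the second stage of their two-step method, when the estimated graph contains the true one and has bounded in-degree.

**Remark 1 (cost).** One variational update of SRR integrates a function with order $JT$ constant pieces and inverts a matrix of order $J$. With exact integration and direct inversion, it takes order $JT+J^3$ operations. SRR use quadrature, which can be cheaper but adds an error. Theorem 3 exceeds the cost of one exact update per model by a polylogarithmic factor.

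**Remark 2 (other samplers).** General log-concave samplers could be applied to our surrogates. The high-accuracy bound of Chen, Chewi, Lu and Zhang (2026) contains a factor $d^{1/5}$, and the subpolynomial query bound of OpenAI (2026) does not limit computation between queries. Proposition 2 avoids powers of $d$ by using the ridge structure of (2). Chen, Pedrotti and Whalley (2026) exploit such structure for the unadjusted Langevin algorithm.

**Remark 3 (low smoothness).** Estimation at smoothness $\beta$ requires $J\approx T^{1/(2\beta+1)}$. An $L_2$ error of order $\sqrt{J/T}$ gives only a uniform error of order $J/\sqrt T$, which does not vanish for $\beta\le1/2$. Lemma 6 removes this loss. Within each plausible model, it localises the posterior in a cube where the log-likelihood is concave.

## 5 Discussion

For smooth links and bounded histogram priors, the saving from variational approximation is at most polylogarithmic, in the sense of Remark 1. Since our error is measured in total variation, any concentration or coverage property of the posterior passes to the law of the output.

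The result has limitations. It is asymptotic, its constants may be large, and we have not tested it numerically. The algorithm enumerates its lists, so the full posterior costs a factor $K^{s+1}$. Finally, Theorem 3 does not cover untruncated priors or links with kinks, although many such links are conjugate by Theorem 1.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

*Necessity.* Take $S=\emptyset$, so that $f=x\in\mathbb R$. With zero events or one event, the likelihood is $e^{-T\phi(x)}$ or $\phi(x)e^{-T\phi(x)}$.

A nonzero mixture of the stated form is lower semicontinuous, by Fatou's lemma. It is also at least $ce^{-Cx^2}$, as one sees by restricting $\mathbb M$ to a bounded set of positive measure. The first likelihood therefore shows that $\phi$ is upper semicontinuous and at most $C(1+x^2)$. The second shows that $\phi\ge ce^{-Cx^2}$.

Suppose that $x_j\to x$ and $\phi(x_j)\to y<\phi(x)$. Choose $T<1/\phi(x)$. Since $z\mapsto ze^{-Tz}$ is strictly increasing on $[0,1/T]$, the second likelihood is not lower semicontinuous at $x$. This contradiction proves continuity.

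*Sufficiency.* Call $x\mapsto\int\mathcal N(z;x,v)\,\mathfrak m(dz,dv)$ a *mixture* if $\mathfrak m$ is a positive measure.

Every continuous $g\ge0$ is uniformly within any $\epsilon>0$ of a continuous mixture. Indeed, write $g=\sum_{j\in\mathbb Z}g_j$ as a locally finite sum of nonnegative continuous functions with compact support. Choose $v_j$ such that $\|P_{v_j}g_j-g_j\|_\infty\le\epsilon2^{-|j|}/3$, and take $\sum_jP_{v_j}g_j$.

Next, every continuous $g\ge1$ is exactly a mixture. Put $g^{(0)}=g$. Given a continuous $g^{(j)}\ge4^{-j}$, approximate $g^{(j)}-2\cdot4^{-j-1}$ within $4^{-j-1}$ by a continuous mixture $\tilde g^{(j)}$. Then $g^{(j+1)}=g^{(j)}-\tilde g^{(j)}$ takes values in $[4^{-j-1},3\cdot4^{-j-1}]$. Hence $g=\sum_j\tilde g^{(j)}$.

Under the stated bounds, $\ell_u(x)+C(1+x^2)$ is continuous and at least one when $C$ is large. Thus (2) becomes
$$
L(f)=-C\big(|\rho|+|f|_G^2\big)+\sum_u\rho_u\int\mathcal N(z;a_u^\top f,v)\,\mathfrak m_u(dz,dv).
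$$
Expanding the exponential of the last sum as a power series gives the required representation. ∎

### A.2 Proof of Proposition 2

We use three standard facts about a law $\pi$ whose log-density has Hessian $\preceq-A/2$ (Bakry et al., 2014).

- Poincaré's inequality: $\mathrm{Var}_\pi(g)\le2\,\mathbb E_\pi|\nabla g|^2_{A^{-1}}$.
- Concentration: if $g$ is 1-Lipschitz for $|\cdot|_A$, then $\pi(|g-\mathbb E_\pi g|>y)\le2e^{-y^2/4}$.
- Talagrand's inequality: any $\mu'$ can be coupled with $\pi$ so that $\mathbb E|f-f'|_A^2\le4\,KL(\mu'\|\pi)$.

The heat equation $\partial_vP_vR_u=\frac12P_vR_u''$ gives $|P_\eta R_u-R_u|\le\eta\delta/2$, and hence the bound on the density ratio. It also gives
$$
\iint\omega_u(z,v)\,\mathcal N(z;x,v)\,dz\,\varsigma(dv)=P_\eta R_u(x)+\frac{\delta(3-\eta)}2. \tag{5}
$$
Let $\mathsf K_f$ be the law of the Poisson process in Algorithm 1. By (5), its density is proportional, as a function of $f$, to
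$$
\exp\Big(-\sum_u\rho_uP_\eta R_u(a_u^\top f)\Big)\prod_j\mathcal N(z_j;a_{u_j}^\top f,v_j).
$$
Multiplication by the density of $\mu^\eta$ cancels the first factor. The second step of Algorithm 1 therefore samples the conditional law of $f$, which proves invariance.

Now take $f,f'$, and write $x=a_u^\top f$ and $y=a_u^\top(f'-f)$. The logarithm of the ratio of the two intensities is $y^2/(2v)-y(z-x)/v$. By (5) and its derivative in $x$, the index $u$ contributes to $KL(\mathsf K_f\|\mathsf K_{f'})$ the amount $\rho_u$ times
$$
P_\eta R_u(x+y)-P_\eta R_u(x)-y(P_\eta R_u)'(x)+\frac{y^2}2\iint\frac{\omega_u(z,v)}v\,\mathcal N(z;x,v)\,dz\,\varsigma(dv).
$$
The first three terms sum to at most $\delta y^2/2$. The double integral is at most $2\delta+\delta\log(1/\eta)$. Under (3), it follows that
$$
KL(\mathsf K_f\|\mathsf K_{f'})\le\tfrac\kappa2|f-f'|_A^2. \tag{6}
$$
Condition (3) also shows that the log-density of $\mu^\eta$ has Hessian $\preceq-A/2$. Integrate (6) under Talagrand's coupling. Joint convexity of $KL$ gives $KL(\mu'\mathsf K\|\mu^\eta\mathsf K)\le2\kappa KL(\mu'\|\mu^\eta)$, and data processing completes the proof. ∎

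### A.3 Technical lemmas

Assumptions 1 and 2 now hold, and $T$ is large. Fix a node $k$ and a model $m$. Let $S_0$ be the true parent set, $f^0$ the true parameter of the node, and $x_t^0$ the true argument of $\phi$ in (1). Put $dM_t=dN_t^k-\phi(x_t^0)\,dt$.

For $g=(g_0,(g_l)_l)$, consisting of a scalar and functions on $(0,1]$, set $\|g\|_p^p=|g_0|^p+\sum_l\int|g_l|^p$, and define $x_t(g)$ as in (1). On $\mathbb R^d$ this norm is $\|g\|_p^p=\sum_iw_i|g_i|^p$, where $w_0=1$ and all other $w_i$ equal $1/J$. Let $D=\mathrm{diag}(w_i)$, and note that $\sum_iw_i\le1+s$.

Let $f^*$ be the $L_2$ projection of $f^0$ on the model. Define
$$
b_m=\|f^*-f^0\|_\infty,\qquad e_m=b_m+\sqrt{J/T},
$$
where the supremum includes any omitted parent.

Both $L$ and $F$ are *contrasts* of the form
$$
\mathcal C(f)=\int_0^T\Psi(x_t(f))\,dN^k_t-\int_0^T\Phi(x_t(f))\,dt,\qquad\Psi'=\xi,\quad\Phi'=\xi\phi,
$$
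with $\xi=(\log\phi)'$ and $\xi=1$ respectively. In both cases $\xi$ is positive and bounded, and $\Psi''$ and $\Phi''$ are bounded.

Finally, let $V=S\cup S_0\cup\{k\}$. Let $\mathcal T$ be the set of times $t\in[0,T]$ at which the nodes of $V$ have at most one event in $[t-1,t)$. On $\mathcal T$, we have $|x_t(f)|\le2B$ for every $f\in\Theta_m\cup\{f^0\}$.

**Lemma 4.** *There are events $\Omega_T$ with $\mathbb P_0(\Omega_T)\to1$ on which*
$$
\max_lN^l[-1,T]\le CT,\qquad\max_l\sup_{t\in[0,T]}N^l[t-1,t)\le C\log T, \tag{7}
$$
*and the following hold for all nodes, all models and both contrasts.*

*(i) For every $i$, the set $\{t\in\mathcal T:H_i(t)=1\}$ has length at least $cTw_i$. For every $g$ indexed by $V$,*
$$
cT\|g\|_2^2\le\int_{\mathcal T}x_t(g)^2dt\le\int_0^Tx_t(g)^2dt\lesssim T\|g\|_2^2 .
$$

*(ii) We have $\sum_{i'}G_{ii'}\lesssim Tw_i$, and hence $G\preceq\Lambda TD$. For $i\ne i'$, we have $\int_0^TH_iH_{i'}\,dt\lesssim Tw_iw_{i'}$.*

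*(iii) For $f\in\Theta_m$, $|y|\le2B$, and $\theta_t$ equal to either $1$ or $(\log\phi)''(x_t^0)$,*
$$
\Big|\int_0^T\big(\Psi(x_t(f))-\Psi(x_t^0)\big)\,dM_t\Big|\lesssim\sqrt{JT}\,\|f-f^0\|_2+J, \tag{8}
$$
$$
\Big|\int_0^T\xi\big(x_t(f^*)+yH_i(t)\big)H_i(t)\,dM_t\Big|\lesssim\sqrt{Tw_i}, \tag{9}
$$
$$
\Big\|\int_0^T\theta_t\,D^{-1/2}HH^\top D^{-1/2}\,dM_t\Big\|_{op}\lesssim\sqrt{JT}. \tag{10}
$$

*Proof.* Under (C1), Lemma A.1 of Sulem et al. (2024) states that (7) holds with probability tending to one. Under (C2), this follows from Poisson domination and a union bound. On (7), all intensities and all $|H(t)|_1$ are $\lesssim1$. Also, $\int_0^TH_i\,dt\le CTw_i$.

(i) We count isolated events, as in Donnet et al. (2020) and Rousseau et al. (2025). Fix $l\in V$. Let $V^+=[K]$ under (C1). Under (C2), let $V^+$ be $V$ together with the parents of $l$.

Call a block $[4j,4j+4)\subset[0,T]$ *available* if $V^+$ has at most $C_1$ events in $[4j-1,4j)$. For large $C_1$, (7) makes at least half of the blocks available. Call a block *successful* if $V^+$ has exactly one event in it, and this event belongs to $N^l$ and lies in $[4j+1,4j+2)$.

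Consider an available block, up to its second event in $V^+$. The intensities of $V^+$ are then bounded by a constant $\bar\lambda$, and $\lambda^l$ is at least a constant $\underline\lambda>0$. By Poisson embedding (Brémaud and Massoulié, 1996), the probability of success given the past is at least $\underline\lambda e^{-4|V^+|\bar\lambda}$. Azuma's inequality gives $cT$ successes on (7), outside an event of probability $e^{-cT}$. There are polynomially many pairs $(V,l)$, so a union bound applies.

If $u$ is the event of a successful block, then $x_t(g)=g_0+g_l(t-u)$ on $(u,u+1]$, and $x_t(g)=g_0$ on $(u+1,u+2]$. These intervals are disjoint and lie in $\mathcal T$. This proves the length bound, and it gives
$$
\int_{\mathcal T}x_t(g)^2dt\ge cT\Big(g_0^2+\sum_{l\in V}\int_0^1(g_0+g_l)^2\Big)\ge cT\|g\|_2^2 .
$$
The upper bound follows from the Cauchy–Schwarz inequality and (7).

(iii) We use the matrix Freedman inequality in continuous time (Bacry et al., 2018). If $X_t$ is a predictable symmetric $d\times d$ matrix with $\|X_t\|_{op}\le R$, then
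$$
\mathbb P_0\Big(\Big\|\int_0^TX\,dM\Big\|_{op}>\sqrt{2vx}+Rx,\ \ \Big\|\int_0^TX^2\lambda^k\,dt\Big\|_{op}\le v\Big)\le2d\,e^{-x}.
$$
We set each integrand to zero whenever the current window violates (7). This preserves predictability and changes nothing on (7). Up to factors $\Lambda$, the pairs $(R,v)$ for (8), (9) and (10) are
$$
(1,\;T\|f-f^0\|_2^2),\qquad(1,\;Tw_i),\qquad(J,\;JT).
$$
For (8), take $x=J\log^2T$ and a grid of mesh $1/T$ in $\Theta_m$, which has at most $e^{CJ\log T}$ points. For (9) and (10), take $x=\log^2T$, with a grid of mesh $1/T$ in $y$ for (9). The discretisation errors are $\lesssim1$. A union bound over nodes, models and coordinates proves the claims.

(ii) The scalar inequality, applied to each node $l$, also gives $\int_0^TH_i\,dN^l\lesssim Tw_i$. Since $|H|_1\lesssim1$, this bounds the row sums of $G$. A symmetric matrix with nonnegative entries is dominated by the diagonal matrix of its row sums, so $G\preceq\Lambda TD$.

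The last claim is immediate if $i$ or $i'$ is $0$. Otherwise, $\int H_iH_{i'}dt$ is at most $1/J$ times the number of pairs of distinct events, at two given nodes, whose time difference lies in a given interval of length $2/J$. Count each pair at its later event. The count is bounded by a fixed number of integrals $\int H_{i''}\,dN^l\lesssim T/J$, plus $C\log^2T$ pairs in $[-1,0]$. ∎

All remaining statements hold on $\Omega_T$.

**Lemma 5.** *Every kept model satisfies $e_m\le T^{-\gamma}$. The discarded models have negligible posterior probability given $S\in\mathcal S_k$. In every model, and for every fixed $p\ge1$,*
$$
\|\hat f_m-f^*\|_2\lesssim e_m,\qquad\mathbb E_{\pi_m}\|f-f^*\|_2^p\lesssim e_m^p. \tag{11}
$$

*Proof.* The difference $\mathcal C(f)-\mathcal C(f^0)$ equals the martingale integral in (8) minus
$$
\int_0^T\int_{x_t^0}^{x_t(f)}\xi(y)\big(\phi(y)-\phi(x_t^0)\big)\,dy\,dt .
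$$
The inner integral lies between $0$ and $C(x_t(f)-x_t^0)^2$. On $\mathcal T$, it is at least $c(x_t(f)-x_t^0)^2$. By Lemma 4, for all $f\in\Theta_m$,
$$
-\Lambda\big(T\|f-f^0\|_2^2+J\big)\le\mathcal C(f)-\mathcal C(f^0)\le-cT\|f-f^0\|_2^2+\Lambda J. \tag{12}
$$
The first part of (11) follows from $F(\hat f_m)\ge F(f^*)$.

The cube of radius $1/T$ around $f^*$ has prior mass at least $(c/T)^d$. Hence
$$
Z_m\ge\exp\big(L(f^0)-\Lambda Te_m^2\big). \tag{13}
$$
Together with (12), this gives $\pi_m(\|f-f^0\|_2>y)\le\exp(\Lambda Te_m^2-cTy^2)$. Integration in $y$ proves the second part of (11).

Choose $m_0=(S^+,J_T)$ with $S_0\subset S^+\in\mathcal S_k$. Then $e_{m_0}^2\le CT^{-\tau\beta}$. By (12), the maximum in Step 2 is within $\Lambda T^{1-\tau\beta}$ of $F(f^0)$.

If $m$ is discarded, then $F(f^*)\le F(f^0)-\frac12T^{1-\tau\beta/2}$. The lower bound in (12) forces $\|f^*-f^0\|_2^2\ge T^{-\tau\beta/2}/\Lambda$. The same bound holds for all $f\in\Theta_m$, because $f^*$ is the projection. Therefore
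$$
Z_m\le\exp\big(L(f^0)-T^{1-\tau\beta/2}/\Lambda\big),\qquad p(m_0)Z_{m_0}\ge\exp\big(L(f^0)-\Lambda T^{1-\tau\beta}\big).
$$
So the discarded models have negligible total probability.

If $m$ is kept, the upper bound in (12) gives $\|f^*-f^0\|_2^2\le CT^{-\tau\beta/2}$. Consider a cell on which the error has supremum $b_m$. This cell is either a bin, in which case $b_m\le L_0J^{-\beta}$, or all of $(0,1]$ for an omitted parent. In both cases, Hölder continuity makes the error at least $b_m/2$ on an interval of length $cb_m^{1/\beta}$. Thus $b_m^{2+1/\beta}\le CT^{-\tau\beta/2}$, and $b_m\le CT^{-\tau\beta^2/6}$. Since $\sqrt{J/T}\le T^{-\tau/2}$, we obtain $e_m\le T^{-\gamma}$. ∎

**Lemma 6.** *In every kept model, $\|\hat f_m-f^*\|_\infty\le r_1/8$, and $\pi_m(\|f-f^*\|_\infty>r_1/4)$ is negligible.*

*Proof.* Fix an even integer $p\ge4$. Let $G^\circ$ be $G$ with its diagonal set to zero.

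*Step 1: interactions between coordinates.* We claim that, for all $g\in\mathbb R^d$,
$$
\|(TD)^{-1}G^\circ g\|_p\lesssim\|g\|_2+(J/T)^{1/p}\|g\|_p. \tag{14}
$$
Write $G=\int HH^\top(1+\lambda^k)\,dt+\int HH^\top dM$. By Lemma 4(ii), the off-diagonal entries of the first matrix are $\lesssim Tw_iw_{i'}$. They contribute at most $\Lambda\|g\|_1\lesssim\|g\|_2$ to each coordinate in (14).

Let $E$ be the off-diagonal part of the second matrix. By (10), the operator $(TD)^{-1}E$ has norm $\lesssim\sqrt{J/T}$ for $\|\cdot\|_2$. The row-sum bounds show that it has norm $\lesssim1$ for $\|\cdot\|_\infty$. By the Riesz–Thorin theorem, its norm for $\|\cdot\|_p$ is $\lesssim(J/T)^{1/p}$. This proves (14).

*Step 2: the gradient in one coordinate.* Let $f\in\Theta_m$ and $\Delta=f-f^*$. Let $f^{[i]}$ agree with $f$ in coordinate $i$ and with $f^*$ elsewhere. Since $|\partial_i\partial_{i'}\mathcal C|\le CG_{ii'}$,
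$$
|\partial_i\mathcal C(f)-\partial_i\mathcal C(f^{[i]})|\le C\,(G^\circ|\Delta|)_i .
$$
With $x_t^*=x_t(f^*)$ and $y_t=x_t^*+\Delta_iH_i(t)$, we have
$$
\partial_i\mathcal C(f^{[i]})=\int\xi(y_t)H_i\,dM_t+\int\xi(y_t)H_i\big(\phi(x_t^0)-\phi(x_t^*)\big)dt-\int\xi(y_t)H_i\big(\phi(y_t)-\phi(x_t^*)\big)dt .
$$
By (9) and (7), the first two terms are $\lesssim Tw_ie_m$ in absolute value. The last integrand has the sign of $\Delta_i$ wherever it is nonzero. Its absolute value is at least $c|\Delta_i|$ when $t\in\mathcal T$ and $H_i(t)=1$. Hence
$$
\mathrm{sign}(\Delta_i)\,\partial_i\mathcal C(f)\le-cTw_i|\Delta_i|+\Lambda Tw_ie_m+C\,(G^\circ|\Delta|)_i .
$$
This remains true if we add the log prior density to $\mathcal C$, because its partial derivatives are bounded and $Tw_ie_m\ge1$.

Multiply by $|\Delta_i|^{p-1}$ and sum over $i$. Apply Hölder's inequality, then (14), then Young's inequality. Since $\Lambda(J/T)^{1/p}\to0$, we obtain
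$$
\sum_i\Delta_i^{p-1}\partial_i\mathcal C(f)\le-cT\|\Delta\|_p^p+\Lambda T\big(e_m^p+\|\Delta\|_2^p\big). \tag{15}
$$

*Step 3: the initial estimator.* At $\hat f_m$, optimality over the box gives $\Delta_i\,\partial_iF\ge0$ for every $i$. By (15) and (11), $\|\Delta\|_p\lesssim e_m$. Thus $\|\Delta\|_\infty\le J^{1/p}\|\Delta\|_p\lesssim T^{1/p-\gamma}$. Taking $p>4/\gamma$ proves the first claim.

*Step 4: the posterior.* Integrate $\partial_i(\Delta_i^{p-1}\pi_m)$ over $\Theta_m$. The boundary terms are nonnegative, because $f^*$ lies inside the box. Therefore
$$
\mathbb E_{\pi_m}\sum_i\Delta_i^{p-1}\partial_i\log\pi_m\ge-(p-1)\,\mathbb E_{\pi_m}\sum_i\Delta_i^{p-2}\ge-CJ\,\mathbb E_{\pi_m}\|\Delta\|_p^{p-2}.
$$
Combine this with (15), (11) and Young's inequality, using $J/T\le e_m^2$. The result is $\mathbb E_{\pi_m}\|\Delta\|_p^p\lesssim e_m^p$. By Markov's inequality,
$$
\pi_m(\|\Delta\|_\infty>r_1/4)\lesssim J(e_m/r_1)^p\le T^{1-p\gamma/2}.
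$$
Since $p$ is arbitrary and $\Omega_T$ does not depend on it, this probability is negligible. ∎

**Lemma 7.** *In a kept model, build the surrogate family on $(\bar f,r)$, where $\|\bar f-f^*\|_\infty\le r_1$ and $T^{-1/2}\le r\le r_1$.*

*(i) We have $cTD\preceq A\preceq\Lambda TD$. For $t\in[-1,2]$, the log-density of $\mu_t$ has Hessian $\preceq-A/2$. For $t\in[0,1]$, a draw from $\mu_t$ with exact Gaussian updates has negligible total variation error.*

*(ii) If $\pi_m(\|f-\bar f\|_\infty>r/2)$ is negligible, then so are $\|\mu_1-\pi_m\|_{TV}$ and $\psi(1)-\log Z_m$.*

*Proof.* (i) In $-\nabla^2L(\bar f)$, replace $x_t(\bar f)$ by $x_t^0$. The error lies between $\pm\Lambda(r_1+b_m)G$. The resulting matrix is
$$
\int_0^T\frac{(\phi')^2}{\phi}(x_t^0)\,HH^\top dt-\int_0^T(\log\phi)''(x_t^0)\,HH^\top dM_t .
$$
The first term is $\succeq cTD$ by Lemma 4(i). The second term and the replacement error lie between $\pm o(T)D$, by (10) and Lemma 4(ii). The prior adds a bounded nonnegative multiple of the identity. This proves the lower bound on $A$, and Lemma 4(ii) gives the upper bound.

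It follows that $G\preceq\Lambda A$. Since $\delta\lesssim r\le r_1$, the Hessian bound holds, and (3) holds with $\kappa\lesssim r_1$. The initial divergence is at most $2\delta|\rho|\le T$. After $\lceil\log T\rceil$ sweeps, Proposition 2 makes it negligible. We conclude by Pinsker's inequality and the bound on $d\mu^\eta/d\mu$.

(ii) Let $\mathcal B_y$ be the cube with centre $\bar f$ and radius $yr$. Then $\mathcal B_1\subset\Theta_m$, and the unnormalised densities of $\mu_1$ and $\pi_m$ agree on $\mathcal B_1$. It therefore suffices to show that $\mu_1(\mathcal B_1^c)$ is negligible.

Since $\mu_1$ is log-concave, $g(y)=\log\mu_1(\mathcal B_y)$ is concave by Prékopa's theorem. The difference
$$
g(1)-g(1/2)=\log\big(\pi_m(\mathcal B_1)/\pi_m(\mathcal B_{1/2})\big)
$$
is negligible. By concavity, so is $g(T^2)-g(1)\le2T^2\,(g(1)-g(1/2))$.

It remains to bound $g(T^2)$. We have $|\partial_iQ(\bar f)|\lesssim Tw_i$. Hence the mean of $\mu_0$ is within uniform distance $\Lambda\sqrt J$ of $\bar f$. Its coordinates have bounded variances, and $\mu_1\le e^{T}\mu_0$. Thus $\mu_1(\mathcal B_{T^2}^c)\le e^{-T}$, which completes the proof. ∎

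**Lemma 8.** *Suppose that the hypotheses of Lemma 7, including that of part (ii), hold with $r=r_2$. Compute $W$ from exact samples, and put $\tilde Z=e^{\psi(1)}$. Then $\mathbb EW=\tilde Z$. Moreover, $\mathbb P(W/\tilde Z\notin[1/2,2])$ and $\mathbb E[(W/\tilde Z)\mathbf 1_{W>2\tilde Z}]$ are negligible.*

*Proof.* We first show that $\psi''\lesssim J^2/T$ on $[-1,2]$. Since $\nabla\mathcal R(\bar f)=0$ and $-\delta G\preceq\nabla^2\mathcal R\preceq\delta G$,
$$
|\nabla\mathcal R(f)|_{A^{-1}}\lesssim r_2\,|f-\bar f|_A. \tag{16}
$$
Under $\mu_1$, the variable $|f-\bar f|_A$ has variance at most two. By Lemma 7, its median is $\lesssim\sqrt T\,r_2\lesssim\sqrt J$. Its mean is therefore $\lesssim\sqrt J$.

Put $g=\nabla Q(\bar f)$, so that
$$
-\nabla\log\mu_t(f)=A(f-\bar f)-g-t\,\nabla\mathcal R(f).
$$
This vector has mean zero under $\mu_t$. Taking $t=1$ and using (16) gives $|g|_{A^{-1}}\lesssim\sqrt J$. Its inner product with $f-\bar f$ has mean $d$, by integration by parts. Hence, for all $t\in[-1,2]$,
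$$
\mathbb E_{\mu_t}|f-\bar f|_A^2\le C\big(d+|g|^2_{A^{-1}}\big)\lesssim J .
$$
Poincaré's inequality and (16) now give $\psi''(t)=\mathrm{Var}_{\mu_t}(\mathcal R)\le v$, for some $v\lesssim r_2^2J\lesssim J^2/T$.

Let $t_j=j/n$. For $|y|\le n$, independence and Taylor's formula give
$$
\log\mathbb E(W/\tilde Z)^y=\sum_{j=0}^{n-1}\Big[\psi\big(t_j+\tfrac yn\big)-\psi(t_j)-y\big(\psi(t_{j+1})-\psi(t_j)\big)\Big]\le\frac{v\,(y^2+|y|)}{2n}.
$$
The sum vanishes for $y=1$, which proves unbiasedness. For $C_0$ large, $n\ge(1+v)\log^4T$. The bound is then at most one for $y=\pm\log^2T$, and Markov's inequality gives both tail bounds. ∎

### A.4 Proof of Theorem 3

There are polynomially many nodes, models and draws, so a sum of negligible errors over them is negligible.

**Accuracy with exact Gaussian updates.** By Lemma 5, Step 2 removes negligible posterior mass. Fix a kept model. By Lemma 6, both parts of Lemma 7 apply to $(\hat f_m,r_1)$. The law of $\bar f_m$ is thus at negligible distance from $\pi_m$.

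For this first surrogate, $(A^{-1})_{ii}\le CJ/T$. Concentration places all but a negligible part of its mass, and hence of the mass of $\pi_m$, in a cube of radius $r_2/4$. Except with negligible probability, $\bar f_m$ lies in that cube and within $r_1$ of $f^*$. Lemmas 7 and 8 then apply to $(\bar f_m,r_2)$.

By Lemma 7(i), we may treat all later draws as exact. By Lemma 8, we may assume that $\hat Z_m\in[\tilde Z_m/2,2\tilde Z_m]$ for all kept models. One round of Step 5 then returns $m$ with probability
$$
\frac{p(m)\,\mathbb E\min(W,4\hat Z_m)}{4\sum_{m'}p(m')\hat Z_{m'}} .
$$
Since $4\hat Z_m\ge2\tilde Z_m$, the expectation equals $Z_m$ up to a negligible relative error. Each round therefore succeeds with probability at least $1/9$, and failure of all rounds is negligible. The accepted model has the posterior law, and Step 6 samples $\pi_m$, both up to negligible errors.

**The iterative solver.** Compute $A^{-1}$ and a square root of it once per surrogate. In a sweep, let $X$ have rows $a_{u_j}^\top/\sqrt{v_j}$. Draw $f'\sim\mu_0$ and independent standard normal variables $\epsilon_j$. By Gaussian conditioning, the update has the law of $f'+A^{-1}X^\top\alpha$, where
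$$
\mathsf B\alpha=\zeta,\qquad\mathsf B=I+XA^{-1}X^\top,\qquad\zeta_j=\frac{z_j-a_{u_j}^\top f'}{\sqrt{v_j}}+\epsilon_j .
$$
Solve this system by randomised coordinate descent from zero, choosing coordinate $j$ with probability $\mathsf B_{jj}/\mathrm{tr}\,\mathsf B$. Each step multiplies the expected squared error in $|\cdot|_{\mathsf B}$ by at most $1-\lambda_{\min}(\mathsf B)/\mathrm{tr}\,\mathsf B$ (Leventhal and Lewis, 2010). Here $\lambda_{\min}(\mathsf B)\ge1$. After $\lceil\mathrm{tr}\,\mathsf B\,\log^3T\rceil$ steps, the expected squared error of the parameter in $|\cdot|_A$ is at most $e^{-\log^3T}|\zeta|^2$.

Along the exact chain, the divergence from equilibrium stays below $T$. Talagrand's inequality thus bounds the second moments polynomially, so $\mathbb E|\zeta|^2\le T^C/\eta$. The solver error is therefore negligible.

By (6) and Pinsker's inequality, the exact and approximate chains can be coupled to use the same pseudo-observations at every sweep, except with negligible probability. Their final parameters then differ negligibly, outside an event of negligible probability. Since $\mathcal R$ is Lipschitz with a polynomial constant, the same holds for $\log W$. The solver therefore changes the law of the output negligibly.

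**Cost.** By (7), the set $U$ has $O(JT)$ elements, and each $a_u$ has $O(\log T)$ nonzero entries. Evaluating $F$, $\nabla F$ or $\mathcal R$, or forming $Q$ or $G$, takes $\lesssim JT$ operations.

By Lemma 4(i), $cTD\preceq-\nabla^2F\preceq\Lambda TD$ on $\Theta_m$. Projected gradient ascent in the metric $D$ therefore reaches accuracy $1/T$, in value and in uniform norm, within $\Lambda$ iterations. The projection is coordinatewise clipping. Errors of this size do not affect the arguments above.

The factorisations, the checks on $A$, and Steps 3 and 6 cost $\lesssim JT+J^3$ per model. In Steps 4 and 5, we maintain the vector $A^{-1}X^\top\alpha$, so one coordinate step costs $\lesssim J$. Whenever the checks are passed, the bounds on $\omega_u$ give
$$
\mathbb E\,\mathrm{tr}\,\mathsf B\le3\delta|\rho|+\delta\big(2+\log(1/\eta)\big)\,\mathrm{tr}(A^{-1}G)\le CT+d .
$$
One draw thus has expected cost $\lesssim JT$. One copy of $W$ has expected cost
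$$
\lesssim nJT\lesssim\Big(1+\frac{J^2}T\Big)JT=JT+J^3 .
$$
Step 5 uses at most $\lceil\log^2T\rceil$ copies. Summing over dyadic resolutions, parent sets and nodes proves the theorem. ∎
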